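\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Counting Proof of the Deterministic $1/4$-Approximation\\ for Submodular Maximization over a Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the TwinGreedy algorithm of Han, Cao, Cui and Wu, which maximizes a non-negative submodular function over a matroid with deterministic ratio $\frac14$ in $\mathcal{O}(nr)$ time. Earlier analyses assign the elements of an optimal solution to individual greedy steps. We show that no assignment is needed. It suffices to count the optimal elements whose marginal gain exceeds a level $t$, which takes one use of the exchange property per candidate solution, and then to integrate over $t$. The same count gives the ratio $\frac14-\epsilon$ of TwinGreedyFast, which runs in $\mathcal{O}(\frac n\epsilon\log\frac r\epsilon)$ time. It applies unchanged to $p$-set systems, with $\frac{1}{2p+2}$ in place of $\frac14$.
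\end{abstract}

\section{Introduction}

Many selection problems, such as network monitoring and data summarization, ask for an independent set of a matroid that maximizes a submodular function. For monotone functions the greedy algorithm has ratio $1/2$~\cite{FNW}. Without monotonicity, one attractive element can ruin the greedy solution.

Han, Cao, Cui and Wu~\cite{HCCW} overcome this by growing two disjoint solutions together. On a matroid with $n$ elements and rank $r$, their TwinGreedy algorithm has ratio $1/4$ and takes $\mathcal{O}(nr)$ time. Its thresholded version, TwinGreedyFast, has ratio $1/4-\epsilon$ and takes nearly linear time. The algorithms are short, but the analysis is not. It defines eight subsets of an optimal solution $O$, builds two charging maps by backward induction, and proves six charging inequalities for each algorithm. Empty solutions are treated separately, and the maps are built again for $p$-set systems.

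In this paper we prove all three theorems of~\cite{HCCW}, for the same algorithms and with the same bounds, from one counting lemma. Fix a level $t$ and stop the algorithm when no available move gains more than $t$. If an element of $O$ is still worth more than $t$ to one solution, then either the constraint blocks it or the other solution has taken it. But each element of $O$ that a solution takes lowers by one the bound on how many elements of $O$ that solution blocks. The taken elements therefore cancel when the two counts are added. The count looks at a single moment of the run, so the insertion order plays no part in it. Table~\ref{tab} compares this with earlier proofs.

\begin{table}[h]
\caption{Analyses of Simultaneous Greedy Search over Matroids and $p$-Set Systems}
\label{tab}
\centering\small
\begin{tabular}{lp{9.2cm}}
\toprule
Analysis & What is constructed from $O$\\
\midrule
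Han et al.~\cite{HCCW} & Eight subsets and two inductively defined charging maps\\
Feldman et al.~\cite[Prop.~4]{FHK} & A chain of subsets for each solution, with one member per iteration, subject to feasibility and counting invariants\\
Han et al.~\cite[Sec.~4]{HCZ} & Subsets for each pair of solutions, and a charging map for each solution\\
\midrule
This paper (Lemma~\ref{lem:count}) & For a given level, one explicit comparison set for each solution\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Gupta et al.~\cite{GRST} use disjoint greedy solutions to handle non-monotone functions, and Kuhnle~\cite{K} interlaces two of them under a cardinality constraint. The closest works to ours are~\cite{HCCW} and the analyses by Feldman, Harshaw and Karbasi~\cite{FHK} and Han et al.~\cite{HCZ}, which allow more than two solutions. Our count also works in that generality (Appendix~A). Chen, Chen and Kuhnle~\cite{CCK} reanalyze interlaced greedy for a cardinality constraint. Sun et al.~\cite{SZZZ} adapt TwinGreedy to a knapsack constraint and show that its ratio $1/4$ is tight. Other deterministic algorithms now reach $1/e-\epsilon$~\cite{BF} and about $0.401$~\cite{CLSZ} over a matroid. We claim no new algorithm or ratio.

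Several ingredients of our proof are borrowed. Comparing cardinalities at every weight level and then summing is the classical analysis of a single greedy solution, due to Jenkyns~\cite{J} and Korte and Hausmann~\cite{KH} for linear functions. Fisher, Nemhauser and Wolsey~\cite{FNW} use a prefix count of this kind for submodular functions. Inequality~\eqref{eq:twin} below is the usual way to exploit disjointness, as in~\cite{K,HCCW}. Decreasing thresholds come from Badanidiyuru and Vondr\'ak~\cite{BV}. Our contribution is to apply the classical count to the two solutions \emph{together}. The resulting cancellation does the job of the requirement in~\cite{HCCW} that each charging map fix the optimal elements of its own solution.

\section{Preliminaries}

Let $\N$ be a ground set of size $n$. Let $f:2^{\N}\to\mathbb{R}_{\ge0}$ be submodular, that is, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq\N$. We assume neither monotonicity nor $f(\emptyset)=0$. Write $X+e$ for $X\cup\{e\}$ and put $f(e\mid X)=f(X+e)-f(X)$, which is zero if $e\in X$. Submodularity gives \emph{diminishing returns}: $f(e\mid Y)\le f(e\mid X)$ when $X\subseteq Y$ and $e\notin Y$. Adding elements one at a time, we obtain
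\begin{equation}\label{eq:sub}
f(X\cup Y)\le f(Y)+\sum_{e\in X}f(e\mid Y)\qquad\text{for all }X,Y\subseteq\N.
\end{equation}

Let $\I\subseteq2^{\N}$ be a non-empty family closed under taking subsets, whose members are called independent. A \emph{base} of $Y\subseteq\N$ is a maximal independent subset of $Y$. For $p\ge1$, the pair $(\N,\I)$ is a \emph{$p$-set system} if $|X|\le p|X'|$ whenever $X$ and $X'$ are bases of the same set. Matroids are exactly the $1$-set systems. We use this definition in the following form:
\begin{equation}\label{eq:base}
\text{if }A,B\in\I\text{ and }A+e\notin\I\text{ for all }e\in B\setminus A,\text{ then }|B|\le p|A|.
\end{equation}
Indeed, $A$ is then a base of $A\cup B$, and $B$ extends to one. For a matroid, \eqref{eq:base} is the exchange property itself.

Throughout, $(\N,\I)$ is a $p$-set system of rank $r=\max_{X\in\I}|X|\ge1$, and $O$ maximizes $f$ over $\I$. A reader interested only in matroids may set $p=1$. Evaluating $f$ or testing independence takes unit time.

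\section{The TwinGreedy Algorithm}

A \emph{state} is a pair $(A_1,A_2)$ of disjoint independent sets. The \emph{move} $(e,i)$ adds $e$ to $A_i$, and its \emph{gain} is $f(e\mid A_i)$. The move is \emph{legal} if $e\notin A_1\cup A_2$ and $A_i+e\in\I$. Algorithm~\ref{alg:twin} restates TwinGreedy in these terms. Ties are broken arbitrarily throughout.

\begin{algorithm}[h]
\caption{$\mathsf{TwinGreedy}(\N,\I,f)$, from \cite{HCCW}}\label{alg:twin}
$(A_1,A_2)\gets(\emptyset,\emptyset)$\;
\While{some legal move has positive gain}{make a legal move of largest gain\;}
\Return the set $S^*\in\{A_1,A_2\}$ of larger value\;
\end{algorithm}

The next definition and two lemmas apply to any \emph{run}, meaning a sequence of legal moves of positive gain that starts from $(\emptyset,\emptyset)$. They will therefore serve for both algorithms.

\begin{definition}\label{def}
Let $(S_1,S_2)$ be the final state of a run, and let $F=f(S_1)+f(S_2)$. For $t\ge0$, let $g(t)$ be the number of moves in the run that gained more than $t$, and let
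\[
H_i(t)=\{e\in O: f(e\mid S_i)>t\},\qquad h(t)=|H_1(t)|+|H_2(t)|.
\]
A state is \emph{$t$-saturated} if it has no legal move of gain greater than $t$.
\end{definition}

Thus $g$ counts the large gains that were collected, and $h$ counts those that were missed. The following lemma is the whole combinatorial content of the proof.

\begin{lemma}\label{lem:count}
If a state $(A_1,A_2)$ of the run is $t$-saturated, then $h(t)\le p\,(|A_1|+|A_2|)$.
\end{lemma}

\begin{proof}
Write $A=A_1\cup A_2$ and $H_i=H_i(t)$. As $t\ge0$, the set $H_i$ is disjoint from $S_i\supseteq A_i$. Put
\[
B_i=(H_i\setminus A)\cup(O\cap A_i),
\]
which is independent because it lies in $O$. Every $e\in H_i\setminus A$ has $f(e\mid A_i)\ge f(e\mid S_i)>t$, so saturation forces $A_i+e\notin\I$. Hence $|B_i|\le p|A_i|$ by~\eqref{eq:base}. Since $H_1\cap A\subseteq O\cap A_2$ and $H_2\cap A\subseteq O\cap A_1$,
\[
h(t)\le|H_1\setminus A|+|O\cap A_2|+|H_2\setminus A|+|O\cap A_1|=|B_1|+|B_2|\le p\,(|A_1|+|A_2|).\qedhere
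\]
\end{proof}

Integration turns the two counts into function values.

\begin{lemma}\label{lem:int}
Every run satisfies $\int_0^\infty g(t)\,dt\le F$ and $f(O)\le F+\int_0^\infty h(t)\,dt$.
\end{lemma}

\begin{proof}
For real $x$ we have $\int_0^\infty\mathbf{1}[x>t]\,dt=\max\{x,0\}$. So $\int_0^\infty g$ is the total gain of the run, which telescopes to $F-2f(\emptyset)\le F$. Next, $(O\cup S_1)\cap(O\cup S_2)=O$, so submodularity, non-negativity and~\eqref{eq:sub} give
\begin{equation}\label{eq:twin}
f(O)\le f(O\cup S_1)+f(O\cup S_2)\le F+\sum_{i=1}^2\sum_{e\in O}f(e\mid S_i).
\end{equation}
By the same integral identity, the double sum is at most $\int_0^\infty h$.
\end{proof}

\begin{theorem}\label{thm:twin}
TwinGreedy runs in $\mathcal{O}(nr)$ time and returns $S^*\in\I$ with $f(S^*)\ge\frac{1}{2p+2}f(O)$. In particular, its ratio over a matroid is $\frac14$.
\end{theorem}

\begin{proof}
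Fix $t\ge0$ and let $(A_1,A_2)$ be the first $t$-saturated state of the run. It exists because the final state is $0$-saturated. By the greedy rule, every move made before this state gained more than $t$, so $|A_1|+|A_2|\le g(t)$. Lemma~\ref{lem:count} gives $h(t)\le p\,g(t)$, and Lemma~\ref{lem:int} then gives
\[
f(O)\le(p+1)F\le(2p+2)f(S^*).
\]
There are at most $2r$ moves, and each search for a move takes $\mathcal{O}(n)$ time.
\end{proof}

If $f$ is monotone, the left side of~\eqref{eq:twin} may be replaced by $2f(O)$, and the ratio becomes $\frac1{p+1}$, as also observed in~\cite{HCCW}.

\section{The TwinGreedyFast Algorithm}

TwinGreedyFast (Algorithm~\ref{alg:fast}) replaces the search for a best move by passes over the ground set with decreasing thresholds. We take $0<\epsilon<\frac12$, as the guarantee is vacuous for larger $\epsilon$. To analyze it, we only have to find its saturated states.

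\begin{algorithm}[h]
\caption{$\mathsf{TwinGreedyFast}(\N,\I,f,\epsilon)$, from \cite{HCCW}}\label{alg:fast}
$(A_1,A_2)\gets(\emptyset,\emptyset)$;\quad $\tau_{\max}\gets\max\{f(\{e\}):\{e\}\in\I\}$;\quad $\tau\gets\tau_{\max}$\;
\While{$\tau>\epsilon\tau_{\max}/(r(1+\epsilon))$}{
  \ForEach{$e\in\N\setminus(A_1\cup A_2)$}{
    \If{some legal move $(e,i)$ has gain at least $\tau$}{make the legal move of largest gain among $(e,1)$ and $(e,2)$\;}
  }
  $\tau\gets\tau/(1+\epsilon)$\;
}
\Return the set $S^*\in\{A_1,A_2\}$ of larger value\;
\end{algorithm}

\begin{lemma}\label{lem:pass}
The state at the end of the pass with threshold $\tau$ is $t$-saturated for every $t\ge\tau$.
\end{lemma}

\begin{proof}
Suppose $(e,i)$ is legal at the end of the pass. Then $e$ was examined and rejected during the pass. The move was legal at that moment too, because $A_i$ only grows and $\I$ is closed under subsets. So its gain was less than $\tau$, and by diminishing returns it still is.
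\end{proof}

\begin{theorem}\label{thm:fast}
TwinGreedyFast runs in $\mathcal{O}(\frac n\epsilon\log\frac r\epsilon)$ time and returns $S^*\in\I$ with $f(S^*)\ge(\frac{1}{2p+2}-\epsilon)f(O)$. In particular, its ratio over a matroid is $\frac14-\epsilon$.
\end{theorem}

\begin{proof}
There are $\mathcal{O}(\frac1\epsilon\log\frac r\epsilon)$ passes, each taking $\mathcal{O}(n)$ time. If $\tau_{\max}=0$, the output $\emptyset$ is optimal by~\eqref{eq:sub}. Otherwise there is at least one pass, and the last threshold used satisfies $\tau_{\min}\le\epsilon\tau_{\max}/r\le\epsilon f(O)/r$.

For $t<\tau_{\min}$ we use the trivial bound $h(t)\le2r$. For $t\ge\tau_{\max}$ we have $h(t)=0$, since $f(e\mid S_i)\le f(\{e\})\le\tau_{\max}$ for all $e\in O$. For any other $t$, some pass has a threshold $\tau$ with $\tau\le t<(1+\epsilon)\tau$. Every move up to the end of that pass gained at least $\tau>t/(1+\epsilon)$, so Lemmas~\ref{lem:count} and~\ref{lem:pass} give $h(t)\le p\,g\bigl(t/(1+\epsilon)\bigr)$. By Lemma~\ref{lem:int},
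\[
f(O)\le F+2r\tau_{\min}+p(1+\epsilon)F\le(p+1)F+\epsilon\bigl(2f(O)+pF\bigr).
\]
As $F\le2f(S^*)\le2f(O)$, the right side is at most $(2p+2)\bigl(f(S^*)+\epsilon f(O)\bigr)$. Dividing by $2p+2$ finishes the proof.
\end{proof}

\paragraph{Extensions:} With $p=1$, Theorems~\ref{thm:twin} and~\ref{thm:fast} are Theorems~1 and~2 of~\cite{HCCW}. With general $p$, Theorem~\ref{thm:fast} is Theorem~3 of~\cite{HCCW}, so that extension needs no separate argument. Appendix~A, which is not used above, carries the count over to more than two solutions.

\section{Conclusion and Discussion}

The guarantees of TwinGreedy and TwinGreedyFast both follow from one cardinality bound at a saturated state. For TwinGreedy over a matroid, the bound says that at every level the missed gains are no more numerous than the collected ones: $h(t)\le g(t)$. Lemmas~\ref{lem:count} and~\ref{lem:int} do not depend on how moves are chosen. They can therefore be reused for any selection rule that reaches saturated states by moves of large gain.

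\section*{Appendix A: Extensions for More Than Two Solutions}

Running Algorithm~\ref{alg:twin} with $\ell\ge2$ disjoint sets gives the SimultaneousGreedys algorithm of~\cite{FHK}. The system $(\N,\I)$ is \emph{$p$-extendible} if, whenever $X\subseteq Y\in\I$, $u\notin Y$ and $X+u\in\I$, there is $Z\subseteq Y\setminus X$ with $|Z|\le p$ and $(Y\setminus Z)+u\in\I$.

\begin{theorem}
With $\ell\ge2$ sets, Algorithm~\ref{alg:twin} has ratio $\frac{\ell-1}{\ell(q+1)}$, where $q=p+\ell-2$ for a $p$-set system and $q=\max\{p,\ell-1\}$ for a $p$-extendible system.
\end{theorem}

\begin{proof}
Extend Definition~\ref{def} by summing over all $\ell$ sets. At a $t$-saturated state, put $A=\bigcup_iA_i$ and define $B_i$ as in Lemma~\ref{lem:count}. As there, $A_i+e\notin\I$ for all $e\in H_i\setminus A$. An element of $A_i$ is not in $H_i$, so
\[
h(t)\le\sum\nolimits_i|H_i\setminus A|+(\ell-1)|O\cap A|.
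\]
In a $p$-set system, \eqref{eq:base} gives $|H_i\setminus A|\le p|A_i|-|O\cap A_i|$. In a $p$-extendible system, insert the elements of $A_i\setminus O$ into $B_i$ one at a time, each time deleting at most $p$ elements outside $A_i$ to keep independence. The resulting independent set contains $A_i$, so all of $H_i\setminus A$ has been deleted. Hence $|H_i\setminus A|\le p|A_i\setminus O|$. In both cases $h(t)\le q|A|$, and taking the first $t$-saturated state gives $h(t)\le q\,g(t)$.

Let $U_j=O\cup S_1\cup\dots\cup S_j$. Submodularity gives $f(U_{j-1})+f(O\cup S_j)\ge f(U_j)+f(O)$ for $2\le j\le\ell$. Summing these inequalities, using $f(U_\ell)\ge0$, and integrating as in Lemma~\ref{lem:int}, we get
\[
(\ell-1)f(O)\le\sum\nolimits_if(O\cup S_i)\le F+\int_0^\infty h(t)\,dt\le(q+1)F\le\ell(q+1)f(S^*).\qedhere
\]
\end{proof}

The first bound is the deterministic case of~\cite[Theorem~1]{HCZ}. With $\ell=p+1$, the second is the ratio $p/(p+1)^2$ of~\cite[Theorem~2]{FHK}.

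\end{document}
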